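# Analytic dual solutions and exponential convergence in long run average optimal control problems with a regular periodic optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear program associated with a deterministic long run average optimal control problem has no duality gap, but its dual need not have a solution. We consider real analytic problems with a regular periodic optimum: a steady state or simple cycle that does not touch the constraints, has a controllable linearization, and satisfies a strict minimum condition in the control. We prove that quadratic growth of the primal objective is equivalent to the existence of a real analytic dual solution with quadratic slack. Under this condition, the values and feedback controls obtained from polynomials of degree $d$ on sufficiently fine grids converge exponentially in $d$, the controls uniformly on the optimal orbit. For almost every cost in a family of analytic perturbations, the growth condition holds whenever a regular periodic optimum exists. For planar control-affine systems with a rank condition, a convex control set, and a cost strongly convex in the control, such an optimum exists as soon as the constraints are inactive. Examples show that the exponential order is best possible.

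**Key words.** long run average optimal control, occupational measures, dual attainment, periodic optimization, convergence rates

**AMS subject classifications.** 49N15, 49N20, 49M25, 90C05

## 1. Introduction

Occupational measures turn a deterministic long run average optimal control problem into an infinite-dimensional linear program, whose truncations can be solved numerically (see [13], and [18] for uncontrolled systems). The basic duality result is due to Finlay, Gaitsgory, and Lebedev [11, Theorem 4.1]. For dynamics $f$ and cost $g$, the optimal value is

$$G_*=\sup_{\psi\in C^1}\ \min_{(u,y)\in U\times Y}\{g(u,y)+\psi'(y)\cdot f(u,y)\}.\tag{1.1}$$

They observe that the supremum may not be attained, while their optimality conditions require a maximizer. They prove convergence of the truncations, without a rate. When a periodic regime is optimal, they also prove convergence of the resulting feedback controls, assuming among other things that these are equicontinuous. Gaitsgory and Manic [12] similarly assume a uniform Lipschitz bound on the feedbacks. Rates, at best polynomial, are obtained in [15], [17] for semidefinite relaxations of discounted problems.

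A maximizer in (1.1) is a storage function in the language of dissipativity (see [10]) and a critical subsolution in that of weak KAM theory. The strongest existence results concern Tonelli Lagrangians on closed manifolds, where every velocity is available. There a $C^1$ maximizer exists [9], and even a $C^{1,1}$ one [2]. The result closest to ours is that of Bernard [3], who obtains a $C^k$ maximizer, $k\le\infty$, when the Aubry set consists of finitely many hyperbolic periodic orbits or equilibria. Chen and Zhu [7] add a quadratic estimate. By [20, Corollary 9.3], a $C^k$ maximizer exists for a set of potentials that is open and dense in the $C^2$ topology.

We treat nonlinear control systems with analytic data and arbitrary compact constraint sets. There may be fewer controls than states, and no global controllability is required. Our standing hypothesis is that a periodic regime is optimal, as in [11, section 7], and that it is regular in the sense of section 3. Our main result is that, *for almost every cost in the analytic family (6.1), this hypothesis alone implies that the supremum in (1.1) is attained by a real analytic function and that its polynomial truncations converge exponentially*. For a steady state the convergence is finite. On sufficiently fine grids the feedbacks also converge exponentially on the optimal orbit, with no equicontinuity assumption. We are not aware of earlier results giving analytic attainment or exponential convergence, even for Tonelli Lagrangians.

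We do not cover optimal regimes that touch the constraints; section 7 shows that the conclusions can fail for them. Periodicity is proved for a class of planar problems and is otherwise an assumption.

Sections 2 and 3 introduce the linear programs and regular periodic solutions. Section 4 gives the criterion for attainment (Theorem 4.1), and section 5 the rates (Theorem 5.1). Section 6 shows that the criterion holds for almost every cost (Theorems 6.1 and 6.2). Examples are in section 7, and the longer proofs are in sections 8 and 9.

## 2. Preliminaries I: The linear programs

Let $U\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, and let $f$ and $g$ be real analytic in a neighborhood of $U\times Y$. A pair $(u(\cdot),y(\cdot))$ is admissible if it takes values in $U\times Y$, $u$ is measurable, and $\dot y=f(u,y)$ almost everywhere. Put

$$W=\Big\{\gamma\in\mathcal P(U\times Y):\ \int\phi'\cdot f\,d\gamma=0\ \ \forall\phi\in C^1\Big\},\qquad G_*=\min_{\gamma\in W}\int g\,d\gamma.\tag{2.1}$$

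We assume $W\ne\emptyset$. The occupational measure of a pair is the image of normalized Lebesgue measure on its time interval. It belongs to $W$ if the trajectory is closed. Limits of occupational measures over intervals whose lengths tend to infinity also belong to $W$, including those of relaxed pairs, whose controls are probability measures on $U$. Conversely, for every continuous cost, the minimum in (2.1) is the long run average along some relaxed admissible pair [11, Corollary 3.4].

The *slack* of $\psi\in C^1$ is
$$\ell_\psi=g-G_*+\psi'\cdot f .$$
Thus $\psi$ solves the dual problem (1.1) exactly when $\ell_\psi\ge0$ on $U\times Y$, and
$$\int\ell_\psi\,d\gamma=\int g\,d\gamma-G_*\qquad\forall\gamma\in W.\tag{2.2}$$

Let $\mu_d$ be the value of (1.1) when $\psi$ is restricted to polynomials of degree at most $d$. A $\Delta$-grid is a finite subset of $U\times Y$ that comes within $\Delta$ of every point of $U\times Y$. The $d\Delta$-problem is (2.1) with $\gamma$ supported on such a grid and $\phi$ restricted to polynomials of degree at most $d$. Its dual maximizes $\mu$ over such polynomials $\psi$, subject to $g+\psi'\cdot f\ge\mu$ on the grid. These are the approximations of [11, sections 5 and 6] with monomial test functions.

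We write $G_{d,\Delta}$ for the optimal value and $\gamma_{d,\Delta}$, $\psi_{d,\Delta}$ for arbitrary primal and dual solutions. The feedback $u_{d,\Delta}(y)$ is any minimizer of $g(u,y)+\psi_{d,\Delta}'(y)\cdot f(u,y)$ over $U$.

Fix a closed cube $K$ containing $Y$ in its interior. The $C^k$ norms of functions of $y$ are taken on $K$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Preliminaries II: Regular periodic solutions

A *periodic solution* is a $T$-periodic admissible pair $(u_*,y_*)$ whose occupational measure $\gamma_*$ solves (2.1). Let $\Theta_*$ be the range of the pair and $\mathcal Y_*$ the range of $y_*$. Put
$$o=y_*(0),\qquad D(u,y)=\operatorname{dist}((u,y),\Theta_*),\qquad \delta(y)=\operatorname{dist}(y,\mathcal Y_*).$$
Partial derivatives written without arguments are evaluated along the pair.

**Assumption 1.** The control $u_*$ is continuous and $\Theta_*\subset\operatorname{int}(U\times Y)$. Either the pair is constant (a *steady state*, for which we set $T=1$), or $y_*$ is injective on $[0,T)$ and $\dot y_*$ never vanishes (a *cycle*).

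**Assumption 2.** The linearization along the pair is controllable: the only solution of $\dot\zeta=-f_y^\top\zeta$ with $f_u^\top\zeta\equiv0$ is $\zeta=0$.

By finite dimensionality and periodicity, there is a multiple $L$ of $T$ such that $f_u^\top\zeta=0$ on any interval of length $L$ already forces $\zeta=0$.

On $[0,2L]$ the pair minimizes $\int(g-G_*)\,dt$ among admissible loops at $o$ of any duration. The Pontryagin principle applies, and Assumption 2 excludes abnormal multipliers. Hence there is a costate $p$ such that $u_*(t)$ minimizes $g(\cdot,y_*(t))+p(t)\cdot f(\cdot,y_*(t))$ over $U$ and, along the pair,
$$\dot p=-g_y-f_y^\top p,\qquad g_u+f_u^\top p=0,\qquad g+p\cdot f=G_*.\tag{3.1}$$
Applying Assumption 2 to differences of costates and their shifts shows that $p$ is unique and $T$-periodic. For a steady state it is constant.

**Assumption 3.** For every $t$, $u_*(t)$ is the only minimizer of this function of $u$, and the Hessian in $u$ at $u_*(t)$ is positive definite.

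A periodic solution is *regular* if Assumptions 1–3 hold. Assumption 3 is automatic if $U$ is convex, $f$ is affine in $u$, and $g_{uu}$ is positive definite on $U\times Y$.

Fix a regular solution and put $x=(y_*,p)$. Near the curve $x(\cdot)$, the minimum defining $H(y,p)=\min_U(g+p\cdot f)$ is attained at a unique point $\mathbf u(y,p)$, which is analytic by the implicit function theorem. Since
$$\dot x=X(x),\qquad X=(H_p,-H_y),\qquad u_*=\mathbf u(x),$$
the functions $u_*,y_*,p$ are analytic.

For a cycle, choose a smooth periodic matrix $E(\theta)$ whose columns form an orthonormal basis of the normal space at $y_*(\theta)$. In a small tube $\{\delta\le r_0\}\subset\operatorname{int}Y$ write
$$y=y_*(\theta)+E(\theta)z,\qquad u=u_*(\theta)+v,\qquad w=(z,v).\tag{3.2}$$
The phase $\theta(y)$ is analytic, $|z|=\delta$, and $c|w|\le D\le|w|$. The dynamics become
$$\dot\theta=1+O(|w|),\qquad \dot z=A(\theta)z+B(\theta)v+O(|w|^2).\tag{3.3}$$
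For a steady state take $z=y-o$ and omit $\theta$. Periodic functions of $\theta$ are then understood to be constants.

**Lemma 3.1.** *If $r_0$ is small, every $y$ in the tube can be joined to $o$, and $o$ to $y$, by an admissible pair of duration at most $C$ along which $D\le C\delta(y)$. These pairs can be chosen measurably in $y$.*

*Proof.* On $[s,s+L]$ use the controls $u_*+f_u^\top\zeta$, where $\dot\zeta=-f_y^\top\zeta$. The derivative of the end point with respect to $\zeta(s+L)$ is the controllability Gramian, which is invertible. By the implicit function theorem, uniformly in $s$, one can steer any $y$ near $y_*(s)$ to $y_*(s)$ with $\zeta=O(|y-y_*(s)|)$. Take $s=\theta(y)$ and then follow the orbit to $o$. Reversing time gives the other pair. ∎

Let $\psi_1$ be a smooth function on $\mathbb R^m$ given in the tube by
$$\psi_1=\int_0^\theta p\cdot\dot y_*\,ds+p(\theta)\cdot(y-y_*(\theta)).\tag{3.4}$$
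It is single valued, because $p\cdot\dot y_*=G_*-g$ has mean zero. It is analytic near $\mathcal Y_*$, and $\psi_1'(y_*)=p$. Hence $\psi_1''f=\dot p$ along the pair, and (3.1) shows that $\ell_{\psi_1}$ and its gradient vanish on $\Theta_*$. Write
$$\ell_{\psi_1}=Q(\theta,w)+O(|w|^3),$$
with $Q$ quadratic in $w$. For a smooth periodic symmetric matrix $P$ put
$$\mathcal LP=z^\top\dot Pz+2z^\top P(Az+Bv).$$

A smooth $\psi$ is a *local solution* if $cD^2\le\ell_\psi\le CD^2$ on $U\times\{\delta\le r_1\}$ for some $r_1\in(0,r_0]$. In that case $|\ell_\psi|\le CD^2$ on all of $U\times Y$. The regular solution is *nondegenerate* if a local solution exists.

**Lemma 3.2.** (i) *On $U\times Y$ one has $cD^2-C\delta^2\le\ell_{\psi_1}\le CD^2$.*

(ii) *If $Q+\mathcal LP$ is positive definite in $w$ for every $\theta$, then $\psi_1+z^\top Pz$, extended smoothly outside the tube, is a local solution.*

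*Proof.* At $z=0$, Assumption 3 and compactness give $\ell_{\psi_1}\ge c|v|^2$ and $|\partial_z\ell_{\psi_1}|\le C|v|$ for all $u\in U$. Taylor's formula gives (i) in the tube, and outside it (i) is trivial.

The slack in (ii) is $Q+\mathcal LP+O(|w|^3)$, which gives the required bounds for small $w$. At $z=0$ this slack equals $\ell_{\psi_1}$. It is therefore bounded away from zero when $z$ is small and $v$ is not. ∎

## 4. Analytic solutions of the dual problem

The *growth condition* is the requirement that, for some $\kappa>0$,
$$\int g\,d\gamma-G_*\ge\kappa\int D^2\,d\gamma\qquad\forall\gamma\in W.\tag{4.1}$$
Equivalently, the periodic solution remains optimal for the cost $g-\kappa D^2$.

**Theorem 4.1.** *A regular periodic solution satisfies the growth condition if and only if the dual problem (1.1) has a solution $\psi_*$ that is real analytic on $\mathbb R^m$ and satisfies*
$$cD^2\le\ell_{\psi_*}\le CD^2\ \text{ on }U\times Y,\qquad\psi_*'(y_*)=p.\tag{4.2}$$
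*For a steady state, $\psi_*$ can then be taken to be a polynomial.*

We prove this in section 8. Note that the zero set of $\ell_{\psi_*}$ is exactly $\Theta_*$. Thus the optimality conditions of [11, section 4] apply and single out the periodic solution.

## 5. Convergence of the approximating problems

**Theorem 5.1.** *Let a regular periodic solution satisfy the growth condition. There are positive constants $b,c,C,d_0$ with the following properties.*

(i) *$0\le G_*-\mu_d\le Ce^{-cd}$. For a steady state, $\mu_d=G_*$ when $d\ge d_0$.*

(ii) *If $d\ge d_0$ and $\Delta\le e^{-bd}$, then the $d\Delta$-problem and its dual have solutions, and all of them satisfy*
$$|G_{d,\Delta}-G_*|+\int D^2\,d\gamma_{d,\Delta}+\sup_t|u_{d,\Delta}(y_*(t))-u_*(t)|\le Ce^{-cd}.$$

This is also proved in section 8. Accuracy $\epsilon$ is therefore reached by a linear program with $O(\log^m(1/\epsilon))$ equality constraints and a number of variables polynomial in $1/\epsilon$. In the present setting, part (ii) replaces the iterated limit of [11, Theorem 7.1] by a joint estimate and removes the equicontinuity hypothesis of that theorem.

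## 6. The growth condition for almost every cost

Fix $\bar a>0$, as small as desired, and consider
$$g_a(u,y)=g(u,y)+\sum_{\alpha\in\mathbb N_0^m}a_\alpha\frac{y^\alpha}{\alpha!},\qquad a\in\mathcal A=[-\bar a,\bar a]^{\mathbb N_0^m}.\tag{6.1}$$
Give $\mathcal A$ the product topology and the product of the uniform distributions. The added term is an entire function of the state alone.

**Theorem 6.1.** *For almost every $a$, every regular periodic solution of the problem with cost $g_a$ satisfies the growth condition. Whenever such a solution exists, the dual problem therefore has a real analytic solution and the conclusions of Theorem 5.1 hold.*

The constants may depend on $a$. Perturbation by potentials goes back to Mañé [16], and topologically generic hyperbolicity of periodic minimizers of Tonelli Lagrangians is due to Contreras and Iturriaga [8]. Genericity in the sense of measure has been studied in ergodic optimization [4], [14].

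In the plane, periodicity need not be assumed. This Poincaré–Bendixson phenomenon was established by Artstein and Bright [1]. We derive the version we need from [5].

**Theorem 6.2.** *Let $m=2$, let $U$ be convex, let $f=f_0(y)+f_1(y)u$, and let $g_{uu}$ be positive definite on $U\times Y$. Assume either that $f_1$ has rank two on $Y$, or that $n=1$ and $f_1$, $[f_0,f_1]$ are linearly independent on $Y$. Then the following holds for almost every $a$. If (2.1) with cost $g_a$ has a solution whose support lies in $\operatorname{int}(U\times Y)$, then there is a regular periodic solution, the dual problem has a real analytic solution, and the conclusions of Theorem 5.1 hold.*

The example of [11, section 8] has this structure, although we do not verify (4.1) for its particular cost. The next statement, together with section 7, shows that these theorems are not vacuous.

**Proposition 6.3.** *If the problem with cost $g$ has a regular periodic solution satisfying the growth condition and $\bar a$ is small enough, then so does the problem with cost $g_a$, for every $a\in\mathcal A$.*

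These three results are proved in section 9.

## 7. Examples

The following family extends the pendulum example of [3, section 2.2]. Let $Y=\{1/2\le|y|\le2\}\subset\mathbb R^2$, with polar coordinates $(\varrho,\omega)$, and let
$$\dot\omega=u_1,\qquad\dot\varrho=u_2\varrho,\qquad U=[-M,M]\times[-1,1].$$
For $0<\lambda\le1$ put
$$s(\omega)=|1-\lambda e^{i\omega}|,\qquad \bar u=\min(s,M),\qquad \sigma=s+\frac{(s-M)_+^2}{2M},$$
and let $\bar\sigma$ be the mean of $\sigma$. The cost
$$g=\tfrac12u_1^2+\tfrac12s^2-\bar\sigma u_1+u_2^2+(\varrho-1)^2$$
is analytic. For $\psi=\int_0^\omega(\bar\sigma-\sigma)$ one finds
$$g+\psi'\cdot f\ge\tfrac12(u_1-\bar u)^2+u_2^2+(\varrho-1)^2,$$
with equality at $u_1=\bar u$. Hence $G_*=0$. If $\lambda<1$, the cycle $\varrho=1$, $u=(\bar u,0)$ is optimal and satisfies (4.1). If $\lambda=1$, the steady state $\varrho=1$, $\omega=0$, $u=0$ is optimal.

Suppose now that some $\psi$ has $\ell_\psi\ge-\epsilon$. On the unit circle, $q=\bar\sigma-\partial_\omega\psi$ has the same mean as $\sigma$, and $qu_1\le\frac12(u_1^2+s^2)+\epsilon$. Choose $u_1=\bar u$ if $\lambda<1$, and $u_1=\sqrt{s^2+2\epsilon}$ if $\lambda=1$, $M=3$. For small $\epsilon$ this gives
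$$\|q-\sigma\|_{L^1}=2\int(q-\sigma)_+\le\begin{cases}C\epsilon,&\lambda<1,\\ C\epsilon\log(1/\epsilon),&\lambda=1.\end{cases}$$
Every dual solution thus has $q=\sigma$. If $\psi$ is a polynomial of degree at most $d$, the left side is at least the modulus of the Fourier coefficient $\hat\sigma(d+1)$.

(a) *The exponential order is best possible.* Take $\lambda<1$ and $M=3$, so that the cycle is regular. Write $\sqrt{1-x}=1-\sum_{j\ge1}b_jx^j$. The $b_j$ decrease, have sum one, and are of order $j^{-3/2}$. Therefore
$$|\hat\sigma(k)|=\lambda^k\Big(b_k-\sum_{j\ge1}b_jb_{j+k}\lambda^{2j}\Big)\ge(1-\lambda^2)b_k\lambda^k,$$
and $G_*-\mu_d\ge c\lambda^dd^{-3/2}$.

(b) *The exceptional set in Theorem 6.1 can be nonempty.* Take $\lambda=1$ and $M=3$. The steady state is regular, but $\sigma=2|\sin(\omega/2)|$ and $|\hat\sigma(k)|=4/(\pi(4k^2-1))$ for $k\ge1$. There is no $C^2$ dual solution, and $G_*-\mu_d\ge c/(d^2\log d)$ for $d\ge2$.

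(c) *Active constraints can destroy the conclusions.* Take $\lambda=1/2$ and $M=1$. Condition (4.1) holds, but the control saturates and $\sigma\notin C^2$. There is no $C^3$ dual solution, and $G_*-\mu_d$ is not $O(d^{-4})$.

Finally, Assumption 2 cannot be omitted. For $f=y^2$, $g=u^2+y$, and $U=Y=[-1,1]$, all measures in $W$ are carried by $y=0$, so (4.1) holds at the origin. Yet no $\psi\in C^1$ satisfies $y+\psi'(y)y^2\ge0$ near zero.

## 8. Proofs for sections 4 and 5

The first lemma is a periodic version of Willems's construction of quadratic storage functions [19].

**Lemma 8.1.** *Let a regular solution satisfy (4.1) with some $\kappa\ge0$. For every $s>0$ there is a smooth periodic symmetric $P$ with*
$$\|P\|_\infty\le C,\qquad Q+\mathcal LP\ge(c\kappa-s)|w|^2,$$
*where $c,C$ do not depend on $s$.*

*Proof.* Call $w=(z,v)$ a process if $v$ is bounded and measurable and $\dot z=A(t)z+B(t)v$. Suppose that $z(t_0)=z(t_1)=0$. Starting from $y_*(t_0)$, apply $u=u_*(\theta)+\epsilon v(t)$ to the nonlinear system. By (3.3), the phase is $t+O(\epsilon)$ and the normal coordinate is $\epsilon z+O(\epsilon^2)$.

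Lemma 3.1 closes this trajectory by a path along which $D=O(\epsilon^2)$. Apply (4.1) and (2.2) to the resulting loop, divide by $\epsilon^2$, and let $\epsilon\to0$. We obtain
$$\int_{t_0}^{t_1}R\,dt\ge0,\qquad R=Q-c\kappa|w|^2.\tag{8.1}$$

By Assumption 2, on any interval of length $L$ a process with $|w|\le C|z_0|$ leads from $z_0$ to $0$, and another from $0$ to $z_0$. Let $\Pi(t,z_0)$ be the infimum of $\int_t^\infty R$ over the processes with $z(t)=z_0$ that eventually vanish. The two connecting processes and (8.1) give $|\Pi|\le C|z_0|^2$.

The function $\Pi(t,\cdot)$ inherits homogeneity and the parallelogram identity from the integral. So $\Pi=z_0^\top P_0(t)z_0$, with $P_0$ bounded and periodic, and constant for a steady state. Along every process, $\Pi(t,z(t))+\int_0^tR$ is nondecreasing. Taking $v=0$ shows that $P_0$ is measurable. Taking $v$ constant on $[t,t+\tau]$ gives
$$z^\top\frac{P_0(t+\tau)-P_0(t)}{\tau}z+2z^\top P_0(t+\tau)(A(t)z+B(t)v)+R(t,w)\ge-C\tau|w|^2 .$$
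Convolve in $t$ with a nonnegative mollifier of width $\epsilon$, and let $\tau\to0$. Since $P_0$ is bounded and $A,B,R$ are smooth, the mollified matrix $P$ satisfies $R+\mathcal LP\ge-C\epsilon|w|^2$. ∎

**Lemma 8.2.** *Let the growth condition hold and let $\psi$ be a local solution. There is a smooth $\chi$, vanishing near $\mathcal Y_*$, such that $\ell_{\psi+\chi}\ge cD^2$ on $U\times Y$.*

*Proof.* Put $\ell=\ell_\psi$ and $r=2^{-J}r_1$, where $J$ is a large integer. It suffices to find a smooth $\chi$ that vanishes on $\{\delta\le r\}$ and has $\ell+\chi'\cdot f>0$ on the compact set $\{(u,y)\in U\times Y:\delta\ge r\}$.

Suppose there is none. Separation from the open cone of positive continuous functions gives a nonzero measure $\gamma\ge0$ on this set such that
$$\int\ell\,d\gamma\le0,\qquad\int\chi'\cdot f\,d\gamma=0\quad\text{for every smooth }\chi\text{ vanishing on }\{\delta\le r\}.$$
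Normalize it by $\int D^2d\gamma=1$. We have $\ell\ge cD^2$ for $\delta\le r_1$, and $\ell\ge-CD^2$ everywhere. Hence
$$\int_{\delta>r_1}D^2\,d\gamma\ge c_1,$$
with $c_1>0$ independent of $J$.

One of the $J$ shells $\{\rho<\delta<2\rho\}$, $\rho=2^{-j}r_1$, $1\le j\le J$, carries at most $1/J$ of $\int D^2d\gamma$. Take a smooth function $\eta$ of $\delta$ that rises from $0$ to $1$ across this shell, with slope at most $C/\rho$. By (3.3), on the shell,
$$|\eta'\cdot f|\le CD/\rho\le CD^2/\rho^2 .$$
Let $\nu$ be the $y$-marginal of the signed measure $(\eta'\cdot f)\gamma$. Then $\|\nu\|\le C/(J\rho^2)$. Taking $\chi=\eta\phi$ gives
$$\int\eta\,\phi'\cdot f\,d\gamma=-\int\phi\,d\nu$$
for all smooth $\phi$. In particular, $\nu$ has total mass zero.

Add to $\eta\gamma$ the unnormalized occupational measures of the paths of Lemma 3.1. Use the paths from $o$ to $y$ with weight $\nu_+(dy)$, and those from $y$ to $o$ with weight $\nu_-(dy)$. They contribute $\int\phi\,d\nu$ to the integral of $\phi'\cdot f$. The resulting measure $\hat\gamma$ is therefore a positive multiple of an element of $W$.

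Each added path has $\int\ell\,dt\le C\rho^2$, and $(1-\eta)\ell\ge0$. Thus (4.1) yields
$$\kappa c_1\le\kappa\int D^2d\hat\gamma\le\int\ell\,d\hat\gamma\le C\rho^2\|\nu\|\le C/J .$$
This is impossible for large $J$. ∎

*Proof of Theorem 4.1.* Integrating (4.2) gives (4.1). Conversely, assume the growth condition. Lemmas 8.1, 3.2(ii), and 8.2 give a smooth $\psi$ satisfying (4.2), whose value and gradient on $\mathcal Y_*$ are those of $\psi_1$. It remains to make it analytic.

We use Cartan's Theorems A and B in real analytic form [6]: a coherent analytic sheaf on $\mathbb R^m$ is generated by its global sections and has vanishing first cohomology. The ideal sheaf $\mathcal I$ of the analytic submanifold $\mathcal Y_*$ is coherent, and so is $\mathcal I^2$. Theorem B gives an analytic $\Psi$ on $\mathbb R^m$ with $\Psi-\psi_1\in\mathcal I^2$ near $\mathcal Y_*$. Theorem A and compactness give analytic $F_1,\dots,F_k$ on $\mathbb R^m$ that generate $\mathcal I$ near $K$. For a steady state simply take $\Psi=p\cdot(y-o)$ and $F_i=y_i-o_i$.

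The function $\psi-\Psi$ and its gradient vanish on $\mathcal Y_*$. By Taylor's formula in local analytic coordinates and a partition of unity,
$$\psi=\Psi+\sum_{i,j}\beta_{ij}F_iF_j\quad\text{near }K,$$
with smooth $\beta_{ij}$. Both $F_i$ and $F_i'\cdot f$ vanish on $\Theta_*$. Consequently, for any $\beta\in C^1$,
$$|(\beta F_iF_j)'\cdot f|\le C\|\beta\|_{C^1}D^2 .$$
Replacing the $\beta_{ij}$ by polynomials sufficiently close in $C^1$ therefore preserves (4.2). The result is analytic, and for a steady state it is a polynomial. ∎

*Proof of Theorem 5.1.* The function $\psi_*$ extends holomorphically to a neighborhood of $K$. Truncating its Chebyshev series gives polynomials $\psi_d$ of degree at most $d$ with $\|\psi_d-\psi_*\|_{C^1}\le Ce^{-cd}$. Together with the last assertion of Theorem 4.1, this proves (i).

Let $(\mu,\psi)$ be feasible for the dual of the $d\Delta$-problem, with $\mu\ge\mu_d$. Put $\Omega=\max_{\delta\le r_0}|\psi-\psi(o)|$. The tube contains a ball, so the Chebyshev and Markov inequalities give $|\psi'|+|\psi''|\le C_0^d\Omega$ on $K$, for a fixed $C_0\ge1$. Take $b=1+\log C_0$. Passing from the grid to $U\times Y$, we obtain
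$$g+\psi'\cdot f\ge\mu-Ce^{-d}(1+\Omega).\tag{8.2}$$
Since $\mu\ge\min g$, integration along both paths of Lemma 3.1 gives $\Omega\le C+Ce^{-d}\Omega$. Hence $\Omega\le C$ for large $d$.

Integrating (8.2) against $\gamma_*$ now gives $\mu\le G_*+Ce^{-d}$. By finite-dimensional duality, both problems have solutions, and
$$\mu_d\le G_{d,\Delta}\le G_*+Ce^{-d},\qquad\ell_{\psi_{d,\Delta}}\ge-\epsilon_d,\quad\epsilon_d=Ce^{-cd}.$$
Moreover,
$$c\int D^2d\gamma_{d,\Delta}\le G_{d,\Delta}-G_*+\int(\psi_*-\psi_d)'\cdot f\,d\gamma_{d,\Delta}\le Ce^{-cd}.$$

Finally, $\phi=\psi_{d,\Delta}-\psi_*$ satisfies $\phi'\cdot f\ge-\epsilon_d-CD^2$. Lemma 3.1 gives $|\phi-\phi(o)|\le C(\epsilon_d+\delta^2)$ in the tube. Markov's inequality for $\psi_{d,\Delta}$, on balls of radius $r_0$ centered on $\mathcal Y_*$, gives $|\phi''|\le Cd^4$ there. Taylor's formula with step $\sqrt{\epsilon_d}$ yields
$$|\psi_{d,\Delta}'(y_*(t))-p(t)|\le Cd^4\sqrt{\epsilon_d}.$$
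The feedback estimate follows because $\mathbf u$ is Lipschitz near the curve $x(\cdot)$. ∎

## 9. Proofs for section 6

We first obtain a weak growth inequality for almost every cost. We then show that it implies (4.1) for nondegenerate solutions, and that degeneracy occurs only on a null set.

Given a regular solution, fix a smooth $h\ge0$ that equals $\delta^2$ near $\mathcal Y_*$ and is positive off $\mathcal Y_*$.

**Lemma 9.1.** *For almost every $a$, the cost $g=g_a$ has the following property. For each polynomial $q(y)$ there is $C_q$ such that, for every optimal $\gamma_*$,*
$$\Big(\int q\,d(\gamma-\gamma_*)\Big)^2\le C_q\Big(\int g\,d\gamma-G_*\Big)\qquad\forall\gamma\in W.\tag{9.1}$$

*Proof.* It suffices to treat one monomial $q$. The optimal value $G(t)$ for the cost $g_a+tq$ is concave and Lipschitz in $t$, so it is twice differentiable almost everywhere. The condition
$$\sup_{t>0}\ t^{-2}\big(2G(0)-G(t)-G(-t)\big)<\infty$$
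defines a Borel set of parameters $a$, which has full measure by Fubini's theorem. For such $a$, the inequality $G(-t)\le G_*-t\int q\,d\gamma_*$ gives
$$\int(g+tq)\,d\gamma\ge G(t)\ge G_*+t\int q\,d\gamma_*-Ct^2\qquad\forall t\in\mathbb R.$$
Optimizing over $t$ proves (9.1). ∎

**Lemma 9.2.** *If (9.1) holds, every nondegenerate regular solution satisfies the growth condition.*

*Proof.* Let $\ell$ be the slack of a local solution, with $\ell\ge c_0D^2$ for $\delta\le r_1$. Suppose that the growth condition fails. For every small $\tau>0$ we construct $\gamma_\tau\in W$ and a number $m_\tau$ such that
$$m_\tau\ge\frac c{\log(1/\tau)},\quad\int\ell\,d\gamma_\tau\le C\tau m_\tau,\quad\int h\,d\gamma_\tau\ge cm_\tau,\quad\int D\,d\gamma_\tau\le Cm_\tau.\tag{9.2}$$
All constants below are independent of $\tau$.

*Step 1: a cheap trajectory.* The minimum over $W$ for the cost $\ell-\tau D^2$ is negative. By section 2, this cost has a negative long run average along some relaxed admissible pair. Time integrals along that pair include integration over the relaxed control.

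The integrand is nonnegative when $\delta\le r_1$, so $\delta>r_1$ at arbitrarily late times. Fix one such time $S_0$, let $S\to\infty$ through such times, and put $M=\int_{S_0}^SD^2dt$. Then $M\to\infty$, and eventually $\int_{S_0}^S\ell\,dt\le\tau M$.

As in Lemma 8.2, when $\tau<c_0/2$ a fixed fraction of $M$ comes from $\{\delta\ge r_1\}$. The time spent in this set therefore lies between $cM$ and $CM$.

Call a component of $\{t\in[S_0,S]:\delta<r_1\}$ a *stay*. The speed is bounded, so a stay of length $l$ contributes at least $c\min(1,l)$ to $M$. Thus the stays shorter than one have total length at most $CM$, and there are at most $CM$ others.

*Step 2: shortening the long stays.* For a stay $(t_1,t_2)$ of length at least one and $0\le s\le(t_2-t_1)/2$, put
$$\mathcal E(s)=\tau+\int_{t_1+s}^{t_2-s}\ell\,dt,\qquad\beta(s)=\delta^2(y(t_1+s))+\delta^2(y(t_2-s)).$$
Then $\mathcal E'\le-c_0\beta$ almost everywhere. Lemma 3.1 joins $y(t_1+s)$ to $y(t_2-s)$ through $o$, in bounded time and with $\int\ell\,dt\le C_1\beta(s)$.

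Let $s_0$ be the first $s$ with $C_1\beta(s)\le\mathcal E(s)$, and replace the middle of the stay by this connection. If there is no such $s$, put $s_0=(t_2-t_1)/2$ and change nothing. In either case $\int\ell\,dt$ increases by at most $\tau$.

For $s<s_0$ we have $\mathcal E<C_1\beta\le-(C_1/c_0)\mathcal E'$. Hence
$$\tau\le\mathcal E(s)\le2C_1r_1^2e^{-c_0s/C_1}.$$
The modified stay thus lasts at most $C\log(1/\tau)$. By the Cauchy–Schwarz inequality, its retained parts with $s\in[j,j+1]$, $j<s_0$, contribute at most $C\mathcal E(j)^{1/2}$ to $\int D\,dt$. Summing over $j$ gives $\int D\,dt\le C$ over the modified stay.

The modified trajectory has duration $S'$ between $cM$ and $CM\log(1/\tau)$. Along it,
$$\int\ell\,dt\le C\tau M,\qquad \int h\,dt\ge cM,\qquad \int D\,dt\le CM.$$
Subsequential limits of its occupational measure and of $M/S'$ give (9.2).

*Step 3: the contradiction.* For $e\in C^1$ and $\gamma\in W$,
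$$\Big|\int e\,d(\gamma-\gamma_*)\Big|\le C\|e\|_{C^1}\int D\,d\gamma.\tag{9.3}$$
Indeed, put $\bar e=\int e\,d\gamma_*$. Let $\phi$ be $\int_0^\theta(e(y_*(s))-\bar e)\,ds$ multiplied by a fixed cutoff, or $\phi=0$ for a steady state. By (3.3), $|e-\bar e-\phi'\cdot f|\le C\|e\|_{C^1}D$, and (9.3) follows by integration.

Choose a polynomial $q$ sufficiently close to $h$ in $C^1$, independently of $\tau$. By (9.2) and (9.3), $\int q\,d(\gamma_\tau-\gamma_*)\ge cm_\tau/2$. Then (9.1) and (2.2) give $m_\tau\le C\tau$. For small $\tau$ this contradicts the first inequality of (9.2). ∎

Call $(y_*(0),p(0),T)$ the *data* of a regular solution. Its *type* is steady state or cycle.

**Lemma 9.3.** *Let $g$ satisfy (9.1) and have a regular solution. There is $\epsilon>0$ with the following property. Suppose that $0<t<\epsilon$, that $\|e\|_{C^2}<\epsilon$, and that the cost $g+t(h+e)$ is analytic. Then each of its regular solutions of the same type, with data within $\epsilon$ of the original data, is nondegenerate.*

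*Proof.* Suppose that degenerate solutions $(u_k,y_k)$ exist, with $t_k\downarrow0$, $\|e_k\|_{C^2}\to0$, and data converging to the original data. Denote their costates, periods, and occupational measures by $p_k$, $T_k$, $\gamma_k$, and put $x_k=(y_k,p_k)$.

Adding a function of $y$ to the cost does not change $\mathbf u$. Continuous dependence for differential equations therefore gives $x_k\to x$ on bounded intervals. For cycles, shift time by $o(1)$ so that $\theta(y_k(0))=0$. Rescale time by $\lambda_k=T_k/T$, so that all functions are $T$-periodic. Then
$$\dot x_k=\lambda_k\big[X(x_k)-t_k\big(0,(h+e_k)'(y_k)\big)\big],\qquad u_k=\mathbf u(x_k).$$
Put $\sigma_k=\|x_k-x\|_\infty+|\lambda_k-1|$, which tends to zero. Since $h'=0$ on $\mathcal Y_*$,
$$\|x_k-x\|_{C^1}+\|u_k-u_*\|_\infty\le C\sigma_k+o(t_k).\tag{9.4}$$

*Step 1: $\sigma_k=o(t_k)$.* Otherwise $t_k\le C\sigma_k$ along a subsequence. By (9.4) and the Arzelà–Ascoli theorem, we may assume that $(x_k-x)/\sigma_k$ converges uniformly to some $(\xi,\zeta)$.

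Optimality of $\gamma_k$, together with $h\ge0$ and $\int h\,d\gamma_*=0$, gives
$$\int g\,d\gamma_k-G_*\le t_k\int e_k\,d(\gamma_*-\gamma_k)=o(\sigma_k^2).\tag{9.5}$$
By (9.1), $\int_0^Tq'(y_*)\cdot\xi\,ds=0$ for all polynomials $q$, and hence for all $q\in C^1$. Taking $q=\beta(\theta)\cdot z$ near the orbit, with $\beta$ arbitrary, smooth, and periodic, shows that the normal component of $\xi$ vanishes. Thus $\delta(y_k)=o(\sigma_k)$ uniformly. Lemma 3.2(i) and (9.5) now give $\int D^2d\gamma_k=o(\sigma_k^2)$.

For a cycle, the phase $\theta(y_k(s))$ runs from $0$ to $T$ with derivative $\lambda_k(1+O(D))$. Hence $\lambda_k-1=o(\sigma_k)$, and the phase equals $s+o(\sigma_k)$. For either type we conclude that
$$|\lambda_k-1|+\|y_k-y_*\|_\infty+\|u_k-u_*\|_{L^2}=o(\sigma_k).$$
Subtract the first two equations of (3.1) from their perturbed versions and divide by $\sigma_k$. In the limit, $\dot\zeta=-f_y^\top\zeta$ and $f_u^\top\zeta=0$, so $\zeta=0$. This gives $\sigma_k=o(\sigma_k)$, a contradiction.

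*Step 2: a local solution for large $k$.* Use the coordinates $y=y_k(\theta)+E(\theta)z$, $u=u_k(\theta)+v$, with the original $E$. The construction (3.4) and Lemma 3.2(ii) require only that $E$ be transversal to the orbit. They therefore apply, with coefficients $A_k,B_k,Q_k$ and with
$$\mathcal L_kP=\lambda_k^{-1}z^\top\dot Pz+2z^\top P(A_kz+B_kv).$$
Apart from the Hessian of the added potential, these coefficients are fixed smooth functions of $(\theta,u_k,x_k,\dot x_k)$. Also, $E^\top h''(y_*)E$ is twice the identity. By (9.4) and Step 1,
$$A_k=A+o(t_k),\qquad B_k=B+o(t_k),\qquad Q_k=Q+t_k|z|^2+o(t_k)|w|^2.$$

Lemma 3.2(i) gives $Q+C_2|z|^2\ge c_2|w|^2$ for some $c_2,C_2>0$. Lemma 8.1 with $\kappa=0$ gives uniformly bounded $P_k$ with $Q+\mathcal LP_k\ge-t_k^2|w|^2$. Put $\beta_k=t_k/C_2$ and $\tilde P_k=\lambda_k(1-\beta_k)P_k$. Then
$$Q_k+\mathcal L_k\tilde P_k=(1-\beta_k)(Q+\mathcal LP_k)+\beta_k(Q+C_2|z|^2)+o(t_k)|w|^2\ge\big(c_2\beta_k-o(t_k)\big)|w|^2.$$
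By Lemma 3.2(ii), the $k$th solution is nondegenerate for large $k$, a contradiction. ∎

*Proof of Theorem 6.1.* Let $Z$ be the set of $a$ for which (9.1) holds and some regular solution is degenerate. By Lemmas 9.1 and 9.2, it suffices to show that $Z$ is null. We use the standard covering argument for sets that avoid a cone at each point.

To each $a\in Z$ assign one degenerate solution and the following labels:

- its type;
- a rational $\epsilon$ for which Lemma 9.3 holds;
- a nonzero polynomial $q$ with rational coefficients and $\|q-h\|_{C^2}<\epsilon/2$;
- a ball of diameter less than $\epsilon$, with rational center and radius, containing its data.

The labels split $Z$ into countably many classes. By Lemma 9.3, if $a$ and $a'$ are in the same class, then
$$g_{a'}-g_a\notin\{t(q+e):\ 0<t<\epsilon,\ \|e\|_{C^2}<\epsilon/2\}.$$
The set on the right is open in $C^2(K)$, and the added term in (6.1) depends continuously on $a$ in that norm. The closure of the class thus has the same property. In particular, it meets every line in the direction corresponding to $q$ in a discrete set. This direction involves finitely many coordinates, so the closure is null by Fubini's theorem. ∎

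*Proof of Theorem 6.2.* By Theorem 6.1, it suffices to obtain a regular periodic solution from an optimal $\gamma$ with interior support. Write $g$ for $g_a$. Let $\rho$ be the $y$-marginal of $\gamma$ and $\bar u(y)$ the conditional mean of $u$. Replacing $u$ by $\bar u(y)$ preserves membership in $W$. By strict convexity, $\gamma$ is therefore carried by the graph of $\bar u$. Put $F(y)=f(\bar u(y),y)$.

The restrictions of $\gamma$ to $\{F=0\}$ and to its complement both satisfy the homogeneous constraints in (2.1). The integrals of $g-G_*$ over them are nonnegative and add up to zero. On $\{F=0\}$ we have $g(\bar u(y),y)\ge G_*$ pointwise. So if $\rho\{F=0\}>0$, the support of $\gamma$ contains an optimal steady state.

Otherwise we use [5, Main Theorem]: a finite divergence-free vector measure $J$ on $\mathbb R^2$ can be written as $J=\int J_{\mathcal C}\,d\eta(\mathcal C)$, with $|J|=\int|J_{\mathcal C}|\,d\eta(\mathcal C)$, where $J_{\mathcal C}$ is the tangent measure of a simple closed Lipschitz curve $\mathcal C$.

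Apply this to $J=F\rho$. There is no cancellation, so almost every curve has unit tangent $F/|F|$ almost everywhere. Since $\rho=|J|/|F|$ is finite, almost every curve is traversed with velocity $F$ in finite time. Thus $\gamma$ is a mixture of occupational measures of periodic pairs that have simple orbits and take values almost everywhere in its support. Almost all of these pairs are optimal.

Assumption 2 holds along every periodic admissible pair. This is clear if $f_1$ has rank two. If $n=1$, differentiating $\zeta\cdot f_1=0$ gives $\zeta\cdot[f_0,f_1]=0$, and so $\zeta=0$.

The derivation of (3.1) therefore applies to the optimal pair just found. Strong convexity gives Assumption 3 and a continuous representative of $u_*$. If $\dot y_*$ never vanishes, the pair is a regular cycle. If $\dot y_*(t_0)=0$, the last equation of (3.1) shows that $(u_*(t_0),y_*(t_0))$ is an optimal steady state, which is regular for the same reasons. ∎

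*Proof of Proposition 6.3.* Take $\psi_*$ from Theorem 4.1. The quadratic part $Q_*$ of its slack is positive definite in $w$. For a cycle, let $(I,\zeta)$ be the components of the covector $p-\psi_*'(y)$ in the coordinates $(\theta,z)$. This canonical change of variables preserves $\oint p\cdot dy$, and $H-G_*=I+O(|(z,I,\zeta)|^2)$.

On the level $H=G_*$, the linearized return map is generated by the Hamiltonian
$$\min_v\{Q_*+\zeta\cdot(Az+Bv)\}.$$
Along its solutions, $\frac d{dt}(\zeta\cdot z)=-2Q_*$. A periodic solution of this linear system thus has $w=0$, and then $\zeta=0$ by controllability. So $1$ is not an eigenvalue of the return map.

By the implicit function theorem, the closed orbit persists for all levels $\mu$ near $G_*$ and all $a\in\mathcal A$, if $\bar a$ is small. For $a=0$,
$$\oint p\cdot dy=T(\mu-G_*)+O(|\mu-G_*|^2).$$
Hence for each $a$ there is a level $\mu$ at which this integral vanishes, and $\mu\to G_*$ as $\bar a\to0$. Write the corresponding orbit as $(\tilde z,\tilde I,\tilde\zeta)(\theta)$, and let $\chi$ be
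$$\int_0^\theta(\tilde I+\tilde\zeta\cdot\tilde z')\,ds+\tilde\zeta(\theta)\cdot(z-\tilde z(\theta))$$
multiplied by a fixed cutoff. This function is single valued.

For a steady state, the same identity for $\zeta\cdot z$ shows that the equilibrium of $X$ persists. In that case take $\chi=\tilde\zeta\cdot z$ and let $\mu$ be the level of the new equilibrium.

In both cases $\chi\to0$ in $C^3$ as $\bar a\to0$. The function $g_a-\mu+(\psi_*+\chi)'\cdot f$ vanishes, with its gradient, along the new pair. It is also $C^2$-close to $\ell_{\psi_*}$. It is therefore bounded below by a positive multiple of the squared distance to the new pair. Integration over measures in $W$ proves optimality and the growth condition. Assumptions 1–3 persist by continuity. ∎
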